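# A Short Proof of Fast Convergence for Offline Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives an elementary proof of the $1/N$ rate of Mao and Zhang (2024) for their algorithm Empirical Decision with Divergence (EDD), and corrects its dependence on the horizon $H$. The proof applies Cauchy–Schwarz to a value function and its reciprocal, and Markov's inequality to a geometric mean of likelihood ratios. It needs no chain rule for the Hellinger distance.

The original theorem is false as printed for long horizons, as we show with a three-state example. Our bound adds one term, linear in $H$, that no algorithm can avoid. It implies the printed bound, with the printed constants, whenever the logged steps are independent or $H\le 728$.

## 1 Introduction

In *offline decision making*, a learner must choose a policy using only data collected by someone else. Mao and Zhang (2024) treat this problem with EDD, a minimax rule penalized by log-likelihood. Their main result (Theorem 2 there) concerns a model class $\mathcal M$, a loss in $[0,B]$, and $N$ logged sequences of length $H$ that cover a policy $\bar\pi$ with constant $C$. It asserts that, with probability at least $1-\delta$, the output $\hat p$ of EDD satisfies

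$$
\mathcal L(M^\star,\hat p)\le \mathtt{EOEC}_{\lambda_0}\le 3\mathcal L(M^\star,\bar\pi)+3\lambda_0\log\frac{3H|\mathcal M|}{\delta},
\qquad \lambda_0:=\frac{400BC\log(2H)}{N}. \tag{1}
$$

Here $M^\star$ is the real model, $\lambda_0$ is the weight of the penalty, and $\mathtt{EOEC}$ is the minimax value defined in Section 4.

On one hand, their proof is long. It imports a Hellinger chain rule and a change of measure inequality, and it applies likelihood concentration $3H$ times. This suggests a first question:

> *Can the rate be proved directly, without measuring distances between trajectory laws?*

On the other hand, (1) is polylogarithmic in $H$, although the steps of a logged sequence may be strongly dependent. This suggests a second:

> *What does dependence within a sequence cost?*

We answer both questions. Let $\kappa\le H$ be the least number of groups into which the $H$ logged steps can be divided so that the steps within each group are independent.

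1. **(Theorem 1.)** From two short lemmas, we prove that for every $\lambda\ge 4BC/N$, with probability at least $1-\delta$,
$$
\mathtt{EOEC}_\lambda\le 2\mathcal L(M^\star,\bar\pi)+\Big(\lambda+\frac{8\kappa BC}{N}\Big)\log\frac{|\mathcal M|}{\delta}.
$$
This gives (1) whenever $\kappa\le 100\log(2H)$.

2. **(Theorem 2.)** In general, every algorithm pays a term of order $HBC\log(1/\delta)/N$. Hence **(1) is false in its stated generality**, and the added term is a necessary correction.

**Table 1.** Bounds on the loss, with $\bar{\mathcal L}=\mathcal L(M^\star,\bar\pi)$. The two middle rows use $\lambda=4BC/N$.

| Result | Logged steps | Bound |
|---|---|---|
| Claim (1), false for large $H$ | arbitrary | $3\bar{\mathcal L}+1200BC\log(2H)\log(3H\lvert\mathcal M\rvert/\delta)/N$ |
| Theorem 1 | independent | $2\bar{\mathcal L}+12BC\log(\lvert\mathcal M\rvert/\delta)/N$ |
| Theorem 1 | arbitrary | $2\bar{\mathcal L}+(8H+4)BC\log(\lvert\mathcal M\rvert/\delta)/N$ |
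| Theorem 2 (lower bound, $\bar{\mathcal L}=0$) | trajectories | $(H-2)BC\log(1/(4\delta))/(144N)$ |

### 1.1 Organization of This Paper

Sections 2–4 fix the notation, the problem and the algorithm. Section 5 states the upper bound, Section 6 states the lower bound, and Section 7 concludes. The entire proof of the upper bound is in Appendix A. The counterexample is in Appendix B.

### 1.2 Related Works

**Simulation Lemmas.** The shortest earlier route we know to a horizon-free comparison of losses has two stages. First one changes measure between trajectory laws (Foster et al., 2021, Lemma A.11). Then one splits their Hellinger distance into steps by a chain rule.

Mao and Zhang use the chain rule of Foster et al. (2021, Lemma A.13), which has a logarithmic factor. The version with an absolute constant is due to Jayram (2009). Foster et al. (2024) obtain the constant 7, and Hu and Ghuge (2026, Lemma 1.5) quote the constant 4 from work of Wu. Levy et al. (2026, Section 3) give a recent account of this route. Our Lemma 1 replaces both stages by one telescoping sum.

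**Likelihood Bounds.** Controlling a likelihood ratio through its square root is standard (see Zhang, 2006), and Mao and Zhang do so as well. Handling dependence by averaging over independent groups goes back to Hoeffding (1963) and Janson (2004). Lemma 2 combines these ideas. The final step of our proof, which tests the minimax value at $\bar\pi$ and applies coverage, is that of Mao and Zhang.

**Dependence on the Horizon.** Wang et al. (2024) obtain horizon-free offline bounds under a different hypothesis, coverage by the realized dataset. Levy et al. (2026, after Lemma 3.4) observe that a rarely visited path can make the summed one-step error $H$ times the trajectory error. Our lower bound uses this mechanism inside Le Cam's two-point argument.

## 2 Preliminaries on the Affinity

The *affinity* of two probability densities $p,q$ is $\rho(p,q)=\int\sqrt{pq}\in[0,1]$. For a function $g$ with values in $[1,2]$, write $\sqrt{pq}=\sqrt{pg}\sqrt{q/g}$. Cauchy–Schwarz gives

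$$
\rho(p,q)^2\le \mathbb E_p[g]\;\mathbb E_q[1/g]. \tag{2}
$$

This is the easy half of a classical variational formula (see Alberti, 1983). Throughout, laws and kernels are identified with their densities with respect to common dominating measures or kernels.

## 3 Framework: Markovian Sequential Problems with Offline Feedback

We use the setting of Mao and Zhang (2024, Definition 3 and Assumptions 1–2). The class $\mathcal M$ contains $M^\star$ and is finite, since the bounds are otherwise vacuous. We write $x_h=(s_h,a_h)$ for a state–action pair, and a superscript $\star$ refers to $M^\star$.

**Definition 1 (Sequential Problem).** Running a policy $\pi\in\Pi$ in a model $M$ produces $x_1,\dots,x_H$ as follows. The first state has law $P_0^M$. The action $a_h$ is drawn by $\pi$ given the whole history, and $s_{h+1}\sim P_h^M(\cdot\mid x_h)$. The loss is
$$
\mathcal L(M,\pi)=\mathbb E^{M,\pi}\,\ell(x_{1:H},\pi),
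$$
where $\ell$ is a fixed function with values in $[0,B]$. For $p\in\Delta(\Pi)$, set $\mathcal L(M,p)=\mathbb E_{\pi\sim p}\mathcal L(M,\pi)$.

**Assumption 1 (I.I.D. Sequences).** Under each $M$, the dataset $\mathcal D\sim\mathbb P_M$ consists of $N$ i.i.d. sequences $(x_1,s_1',\dots,x_H,s_H')$. Given the preceding entries of its sequence, $x_h$ has an arbitrary law $Q_h^M$, and $s'_h$ has law $P_h^M(\cdot\mid x_h)$.

**Assumption 2 (Coverage).** Let $d_h$ be the law of a logged $x_h$ under $M^\star$. There is $\bar\pi\in\Pi$ such that, for every $h$, the law of $x_h$ when $\bar\pi$ is run in $M^\star$ is at most $C\,d_h$.

**Remark 1 (The First State).** We take $P_0^M$ to be the same for all models, as in Appendix A of Mao and Zhang. It may also vary with $M$, provided the logged $s_1$ is drawn from it (Remark 2).

Their proof has no term for the first state, and some such convention is needed. To see this, take $H=1$, states and actions in $\{0,1\}$, the two constant policies, and $\ell=B\,\mathbf 1\{a_1\ne s_1\}$. Let $M_\theta$ start at $\theta\in\{0,1\}$, and let both models log uniform pairs with identical transitions. In each model a policy of loss zero is covered with $C=4$. Yet the data say nothing about $\theta$, and the two losses of any decision sum to $B$.

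## 4 Algorithm: EDD and Its Minimax Value

For a weight $\lambda>0$, EDD returns
$$
\hat p\in\operatorname*{argmin}_{p\in\Delta(\Pi)}\max_{M\in\mathcal M}\big[\mathcal L(M,p)+\lambda\log\mathbb P_M(\mathcal D)\big].
$$
Let $Z^M=\mathbb P_M(\mathcal D)/\mathbb P_{M^\star}(\mathcal D)$. The *Empirical Offline Estimation Coefficient* is
$$
\mathtt{EOEC}_\lambda=\min_{p\in\Delta(\Pi)}\max_{M\in\mathcal M}\big[\mathcal L(M,p)+\lambda\log Z^M\big].
$$
The two objectives differ by a constant, so $\hat p$ minimizes both. Choosing $M=M^\star$ for the first inequality below, and $p=\bar\pi$ for the second, gives

$$
\mathcal L(M^\star,\hat p)\le\mathtt{EOEC}_\lambda\le\max_{M\in\mathcal M}\big[\mathcal L(M,\bar\pi)+\lambda\log Z^M\big]. \tag{3}
$$

## 5 Fast Convergence Rates for EDD under Dependent Steps

This section states the upper bound, which is proved in Appendix A.

**Definition 2.** Let $\kappa$ be the least number of groups in a partition of $\{1,\dots,H\}$ such that, under $M^\star$, the logged transitions $(x_h,s_h')$ within each group are mutually independent.

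This is not an additional assumption. The partition into singletons always qualifies, so $\kappa\le H$.

**Theorem 1.** *Under Assumptions 1 and 2, fix $\lambda\ge4BC/N$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathcal D\sim\mathbb P_{M^\star}$,*
$$
\mathcal L(M^\star,\hat p)\le\mathtt{EOEC}_\lambda\le2\mathcal L(M^\star,\bar\pi)+\Big(\lambda+\frac{8\kappa BC}{N}\Big)\log\frac{|\mathcal M|}{\delta}.
$$
*In particular, if the covered policy has loss zero, only the last term remains.*

The weight $\lambda_0$ of (1) is admissible, so the theorem applies to EDD with its original tuning.

**Corollary 1.** *If $\kappa\le100\log(2H)$, then (1) holds as printed. This covers independent steps at every horizon, and arbitrary dependence when $H\le728$.*

Indeed, the hypothesis says exactly that $8\kappa BC/N\le2\lambda_0$. Also, $H\le100\log(2H)$ holds at $H=1$ and $H=728$, and hence between them by concavity.

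## 6 Complementing the Upper Bound with a Lower Bound

The following theorem, proved in Appendix B, applies even when the data are whole trajectories of one known policy.

**Theorem 2.** *Let $H\ge3$, $C\ge4$, $0<\delta<1/4$ and $N\ge CH\log\frac1{4\delta}$. There is a problem with two models, three states and three actions that has the following properties.*

1. *The data are $N$ independent trajectories of a fixed history-dependent policy, from a fixed first state.*
2. *In each model, a policy of loss zero satisfies Assumption 2 with constant $C$.*
3. *For every algorithm $\mathfrak A$, there is a model $M$ under which, with probability at least $2\delta$,*
$$
\mathcal L(M,\mathfrak A(\mathcal D))\ge\frac{(H-2)BC}{144N}\log\frac1{4\delta}.
$$

### 6.1 Comparing the Bounds with the Printed Theorem

Take $C=4$, $\delta=1/8$ and $N=4H$, with $H\ge4$. By Theorem 2, in one of the two models EDD loses at least $B/500$ with probability at least $1/4$. According to (1), with probability at least $7/8$ it loses at most
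$$
1200B\log(2H)\log(48H)/H.
$$
This tends to zero, so (1) fails for large $H$. The same example refutes the original theorem's final assertion, on a covered optimal policy of loss zero.

The error lies in the bounds on the terms called (I)–(III) in the original proof. A concentration inequality is applied at each of the $H$ steps, but its additive term is counted only once. Counting it $H$ times multiplies the last term of (1) by $H$. Theorem 1 implies that repaired statement for every $H$, since $\lambda_0+8HBC/N\le3H\lambda_0$.

With $\lambda=4BC/N$, Theorem 1 also removes both logarithms of $H$. For two models and $\delta\le1/8$, it then matches Theorem 2 up to an absolute constant.

## 7 Conclusion

The fast rate of EDD follows from a telescoping Cauchy–Schwarz inequality and one tail bound per model. The rate is free of the horizon for independent steps, and linear in the horizon in the worst case.

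Our results concern losses of the form in Definition 1. The regret against each model's own optimal return is not of that form in general, so we make no claim about the offline reinforcement learning proposition that Mao and Zhang derive from their theorem.

## References

- P. M. Alberti. A note on the transition probability over C\*-algebras. *Letters in Mathematical Physics* 7, 1983.
- D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. J. Foster, Y. Han, J. Qian and A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122, 2024.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
- T. Hu and R. Ghuge. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.
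- S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 2004.
- T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. *APPROX–RANDOM*, 2009.
- O. Levy, A. Rosenberg, A. Cohen and Y. Mansour. Towards minimax optimal regret bounds for stochastic contextual MDPs. arXiv:2612.39355, 2026.
- C. Mao and Q. Zhang. A fast convergence theory for offline decision making. arXiv:2406.01378, 2024.
- Z. Wang, D. Zhou, J. C. S. Lui and W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994, 2024.
- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics* 34, 2006.

## A Missing Proofs in Section 5

### A.1 Helper Lemmas

Both lemmas measure the error of a model at step $h$ by
$$
e_h^M(x)=1-\rho\big(P_h^M(\cdot\mid x),P_h^\star(\cdot\mid x)\big)^2\in[0,1].
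$$
For $h=0$ the argument $x_0$ is a dummy, and $e_0^M=0$ when the law of the first state is shared.

**Lemma 1 (Simulation by Reciprocals).** *For every model $M$ and policy $\pi$,*
$$
\mathcal L(M,\pi)\le2\mathcal L(M^\star,\pi)+4B\sum_{h=0}^{H-1}\mathbb E^{M^\star,\pi}e_h^M(x_h).
$$

*Proof.* Rescale so that $B=1$, and write $\mathbb E=\mathbb E^{M^\star,\pi}$. For any history $x_{1:h}$, let $W_h\in[1,2]$ be the expected value of $2-\ell$ when that history is continued by $\pi$ in $M$. Thus $W_0=2-\mathcal L(M,\pi)$ and $W_H=2-\ell$.

Given $x_{1:h}$, the laws of $x_{h+1}$ in $M$ and in $M^\star$ have squared affinity $1-e_h^M(x_h)$, because the action is drawn by the same policy. Under the first law, $W_{h+1}$ has mean $W_h$. So (2) with $g=W_{h+1}$ gives
$$
\mathbb E\Big[\frac1{W_{h+1}}\,\Big|\,x_{1:h}\Big]\ge\frac{1-e_h^M(x_h)}{W_h}\ge\frac1{W_h}-e_h^M(x_h).
$$
Taking expectations and summing over $h$,
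$$
\frac1{2-\mathcal L(M,\pi)}\le\mathbb E\,\frac1{2-\ell}+\sum_{h=0}^{H-1}\mathbb E\,e_h^M(x_h).
$$
For $t\in[0,1]$ we have $\frac12+\frac t4\le\frac1{2-t}\le\frac12+\frac t2$. Use the lower bound on the left and the upper bound on the right, and multiply by 4. ∎

**Lemma 2 (Likelihood Bound).** *Let $\varepsilon^M=\sum_{h=1}^H\mathbb E_{d_h}e_h^M$, and fix $\lambda\ge\mu>0$. Under Assumption 1, with probability at least $1-\delta$, every $M\in\mathcal M$ satisfies*
$$
\lambda\log Z^M+\mu N\varepsilon^M\le(\lambda+2\kappa\mu)\log\frac{|\mathcal M|}\delta.
$$

*Proof.* Fix $M$, put $\varepsilon_h=\mathbb E_{d_h}e_h^M$, and take expectations under $\mathbb P_{M^\star}$. Factor
$$
Z^M=R\prod_{h=1}^HZ_h,\qquad Z_h=\prod_{n=1}^N\frac{P_h^M(s'_{h,n}\mid x_{h,n})}{P_h^\star(s'_{h,n}\mid x_{h,n})},
$$
where $R$ collects the ratios $Q_h^M/Q_h^\star$. Both $Z^M$ and $R$ are likelihood ratios against $\mathbb P_{M^\star}$, so both have mean at most 1. (The numerator of $R$ is the law that draws pairs from $Q^M$ and next states from $P^\star$.)

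Independence of the $N$ sequences and Jensen's inequality give
$$
\mathbb E\sqrt{Z_h}=\Big(\mathbb E_{d_h}\sqrt{1-e_h^M}\Big)^N\le(1-\varepsilon_h)^{N/2}\le \exp(-N\varepsilon_h/2).
$$
For each group $G$ of Definition 2, the variable $Y_G=\prod_{h\in G}\sqrt{Z_h\exp(N\varepsilon_h)}$ has independent factors, so it too has mean at most 1. Now
$$
\exp\big(\lambda\log Z^M+\mu N\varepsilon^M\big)=(Z^M)^{\lambda-\mu}\,R^{\mu}\prod_GY_G^{2\mu}.
$$
The exponents on the right are nonnegative and sum to $w=\lambda+2\kappa\mu$. By the weighted AM–GM inequality, this product raised to the power $1/w$ has mean at most 1. By Markov's inequality, that power exceeds $|\mathcal M|/\delta$ with probability at most $\delta/|\mathcal M|$. A union bound over $M$ finishes the proof. ∎

### A.2 Proof of Theorem 1

Let $\mu=4BC/N$. Lemma 1 and Assumption 2 give, for every $M$,
$$
\mathcal L(M,\bar\pi)\le2\mathcal L(M^\star,\bar\pi)+4BC\varepsilon^M=2\mathcal L(M^\star,\bar\pi)+\mu N\varepsilon^M.
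$$
Substitute this into (3) and apply Lemma 2. ∎

**Remark 2 (An Unknown Initial Law).** Suppose that $P_0^M$ varies with $M$ and that each logged $s_1$ is drawn from it. Regard that draw as a logged step 0, which is covered because $C\ge1$. Lemma 1 does not involve step $H$. In Definition 2 and Lemma 2, we may therefore use the steps $0,\dots,H-1$ and let $R$ collect all other factors. Theorem 1 follows unchanged, again with $\kappa\le H$.

## B Missing Proofs in Section 6

### B.1 Proof of Theorem 2

Set $q=\frac1{2N}\log\frac1{4\delta}$ and $\eta=Cq/18$. The hypothesis on $N$ gives $q\le1/2$ and $\eta H\le1$.

**The models.** The states are $\mathsf o$ (ordinary), $\mathsf r$ (rare) and $\mathsf f$ (failure), and $s_1=\mathsf o$. The actions are $0$, $1$ and $\mathsf{reset}$, and $\Pi$ contains all policies. For $\theta\in\{0,1\}$, the model $M_\theta$ has these transitions:

- The action $\mathsf{reset}$ leads to $\mathsf o$ or $\mathsf r$, each with probability $1/2$.
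- The pair $(\mathsf r,1-\theta)$ leads to $\mathsf f$.
- Every other pair leads to $\mathsf r$ with probability $\eta$, and to $\mathsf o$ otherwise.

The loss is $B$ if the trajectory contains $\mathsf{reset}$ or $\mathsf f$, and zero otherwise. The policy $\pi_\theta$ that plays $\theta$ at $\mathsf r$ and $0$ elsewhere has loss zero in $M_\theta$.

**The data.** With probability $q$, the logging policy begins with $\mathsf{reset}$ and then plays uniformly random actions. Call such a trajectory *exploratory*. Otherwise it always plays $0$ at $\mathsf o$ and $\mathsf{reset}$ elsewhere. Logging $s_h'=s_{h+1}$ satisfies Assumption 1.

**Coverage.** In $M_\theta$, the policy $\pi_\theta$ visits only $(\mathsf o,0)$ and $(\mathsf r,\theta)$. The latter has probability zero at $h=1$ and probability $\eta$ at each $h\ge2$.

A non-exploratory trajectory is at $\mathsf o$ with probability at least $1/2$ at every step. An exploratory trajectory reaches $(\mathsf r,\theta)$ at step $h\ge2$ if it resets at step $h-1$, lands in $\mathsf r$ and plays $\theta$. Hence
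$$
d_h(\mathsf o,0)\ge\frac{1-q}2\ge\frac1C,\qquad 
d_h(\mathsf r,\theta)\ge q\cdot\frac13\cdot\frac12\cdot\frac13=\frac\eta C\quad(h\ge2).
$$
So Assumption 2 holds for $\pi_\theta$.

**No decision is good in both models.** Fix a policy, and let $\tau$ be the first step at which the state is $\mathsf r$ or the action is $\mathsf{reset}$. The trajectory up to and including $x_\tau$ has the same law in both models. Every transition before $\tau$ enters $\mathsf r$ with probability $\eta$, so
$$
\Pr(\tau\le H-1)\ge1-(1-\eta)^{H-2}\ge\eta(H-2)/2.
$$
On this event, either $a_\tau=\mathsf{reset}$, which costs $B$ in both models, or $x_\tau=(\mathsf r,a)$ with $a\in\{0,1\}$, which costs $B$ in $M_{1-a}$. Averaging over policies, every $p\in\Delta(\Pi)$ satisfies

$$
\mathcal L(M_0,p)+\mathcal L(M_1,p)\ge B\eta(H-2)/2. \tag{4}
$$

**The data may not identify the model.** In either model, the event that no logged trajectory is exploratory has probability $(1-q)^N\ge e^{-2qN}=4\delta$. On this event, the actions $0$ and $1$ are never played at $\mathsf r$. The data, and hence the output of $\mathfrak A$, therefore have the same conditional law in both models.

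By (4), there is a $\theta$ for which $\mathcal L(M_\theta,\mathfrak A(\mathcal D))\ge B\eta(H-2)/4$ with conditional probability at least $1/2$. Under $M_\theta$, this happens with probability at least $2\delta$. Substituting $\eta=\frac{C}{36N}\log\frac1{4\delta}$ gives the stated bound. ∎
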